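# THE OPTIMAL CONVERGENCE RATE FOR MARKOV CHAINS UNDER DRIFT, MINORIZATION AND STRONG APERIODICITY

Claude

*Autonomous unpublished manuscript*

We determine the best geometric convergence rate that can be deduced from the constants in one-step drift, minorization and strong aperiodicity conditions, without assuming reversibility or monotonicity. For all values of the constants, this rate is given by a variational formula built on a scalar dynamic programming equation on the circle. We also give a bound in closed form. When the aperiodicity constant is at most $1/2$ and the drift constants satisfy $K\ge1/\lambda$, its exponent is optimal up to an absolute factor. For chains with an atom we find the exact constant in the cubic law for the worst-case spectral gap as the drift rate $\lambda$ tends to 1.

## 1. Introduction

Consider a Markov chain $\{X_n:n\ge0\}$ with transition kernel $P$ on a measurable space $(S,\mathcal B)$. Fix constants

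$$0<\lambda<1,\qquad 1\le K<\infty,\qquad 0<\beta\le\varepsilon\le1 .$$

We work under the hypotheses of Baxendale [1], who writes $\tilde\beta$ for $\varepsilon$.

(A1) *Minorization condition.* For some $C\in\mathcal B$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\varepsilon\nu(\cdot)$ whenever $x\in C$.

(A2) *Drift condition.* For some measurable $V:S\to[1,\infty)$, we have $PV\le\lambda V$ on $S\setminus C$ and $PV\le K$ on $C$.

(A3) *Strong aperiodicity condition.* $\varepsilon\nu(C)\ge\beta$.

These conditions imply that the chain has a unique stationary distribution $\pi$, that $\int V\,d\pi<\infty$, and that

$$\sup_{|g|\le V}\Big|P^ng(x)-\int g\,d\pi\Big|\le MV(x)\gamma^n\qquad(x\in S,\ n\ge0)\tag{1}$$

for some $\gamma<1$ and $M<\infty$. Theorem 1.1 of [1] supplies a number $\rho<1$, computed from the four constants, such that every $\gamma\in(\rho,1)$ can be used. Our first result identifies the smallest number with this property.

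**THEOREM 1.1.** *Let $\rho_*=\rho_*(\lambda,K,\beta,\varepsilon)$ be as in Section 2. Then $\rho_*<1$, and the following hold.*

(i) *Every chain satisfying* (A1)–(A3) *satisfies* (1) *for each $\gamma\in(\rho_*,1)$, with $M$ given by* (7).

(ii) *For each $\gamma<\rho_*$ there are a chain on a countable space satisfying* (A1)–(A3) *and a state $x$ such that*
$$\limsup_{n\to\infty}\|P^n(x,\cdot)-\pi\|_{\rm TV}^{1/n}>\gamma .$$

Earlier bounds under (A1)–(A3) come from *renewal theory*, through quantitative forms of a theorem of Kendall [6]. The first is due to Meyn and Tweedie [7]. It was improved by Baxendale [1] and then by Bednorz [2]. The *coupling method* of Rosenthal [11] and the contraction argument of Hairer and Mattingly [3] need $C$ to contain a sufficiently large sublevel set of $V$, which is not assumed here. Qin and Hobert [9] introduced the study of the best bound that depends only on the constants. They estimated it closely for chains that are reversible and positive.

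The formula for $\rho_*$ involves an optimization, so we complement it with a bound in closed form. Throughout the paper,

$$a=\log\lambda^{-1},\qquad m=\max\Big\{2,\ 1+\frac{\log K}{a}\Big\},\qquad \Delta=\log\rho_*^{-1}.$$

The number $m$ bounds the mean return time to $C$.

**THEOREM 1.2.** *Define $\delta$ by*

$$\frac1\delta=\frac{m}{\beta\varepsilon\,(1-\cos(2\pi/m))}+\frac{11m^3}{\varepsilon}+\frac{3m^2}{a}.\tag{2}$$

*Then $\Delta\ge\delta$. Under* (A1)–(A3), *for $0<s<\delta$, inequality* (1) *holds with*

$$\gamma=e^{-s},\qquad M=\frac{30\,mK^2}{\varepsilon(1-\lambda)\,s\,(1-s/\delta)} .$$

The next result shows how close (2) is to the truth and gives the sharp asymptotic constants.

**THEOREM 1.3.** (i) *There is an absolute constant $c_0$ such that, whenever $\beta\le1/2$ and $K\ge1/\lambda$,*

$$\frac1{15}\min\Big\{\frac{\beta\varepsilon}{m^3},\frac a{m^2}\Big\}\le\delta\le\Delta\le c_0\min\Big\{\frac{\beta\varepsilon}{m^3},\frac a{m^2}\Big\}.$$

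(ii) *Along any sequence of parameters with $K\ge1/\lambda$, $\beta\to0$, $\beta\varepsilon/\log(K/\lambda)\to0$ and $\lfloor m\rfloor/m\to1$,*

$$\Delta\sim\delta\sim\frac{\beta\varepsilon\,(1-\cos(2\pi/m))}{m}.$$

(iii) *Let $\varepsilon=1$, so that $C$ is an atom, and fix $\beta<1$ and $K>1$. Then*

$$\lim_{\lambda\nearrow1}\frac{1-\rho_*}{(1-\lambda)^3}=\min_{\beta\le\alpha<1}\ \frac{2\pi^2\alpha}{(1-\alpha)^2}\Big[\log\frac{K-\alpha}{1-\alpha}\Big]^{-3}.\tag{3}$$

For example, fix $K>1$ and let $\lambda\to1$ and $\beta\to0$. Then (ii) gives $1-\rho_*\sim2\pi^2\beta\varepsilon(1-\lambda)^3/(\log K)^3$, uniformly in $\varepsilon\in[\beta,1]$.

Our optimality statements concern the rate over all chains satisfying (A1)–(A3). We do not claim that $M$ is optimal. Reversible chains can admit much better rates; see [1, 5].

The proofs rest on the generating function $b(z)$ of the regeneration time $T$ of the split chain. Solutions $z\ne1$ of $b(z)=1$ obstruct fast convergence. The Kendall-type theorems in [1, 2] use only a lower bound on $\mathbf P(T=1)$ and moment bounds on $T$. We instead describe exactly which laws of $T$ can occur. They form a one-parameter union of convex sets, and the support functions of these sets can be found by dynamic programming. For Theorem 1.2, the additional fact that matters is that the hazard rate of $T$ is at most $\varepsilon$.

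Section 2 gives the formulas and Section 3 the renewal theory. The theorems are proved in Sections 4 and 5. Sections 6 and 7 compare them with earlier results.

## 2. Formulas for $\rho_*$ and $M$

We identify a nonnegative sequence $p=(p_n)_{n\ge1}$ with the series $p(z)=\sum p_nz^n$. For $\varepsilon\le y\le K-1+\varepsilon$, put

$$\begin{aligned}\mathcal P_y&=\{p:\ p(1)=\varepsilon,\ \ \lambda p(\lambda^{-1})\le y,\ \ p_1\ge\beta\},\\ \mathcal Q_y&=\{q:\ q(1)=1-\varepsilon,\ \ \lambda q(\lambda^{-1})\le K-y\}.\end{aligned}$$

These sets are convex and contain $\varepsilon z$ and $(1-\varepsilon)z$, respectively. They are compact in the norm $\sum|p_n|r^n$ for each $1\le r<\lambda^{-1}$. Note that $\mathcal Q_y\subset\mathcal Q_\varepsilon$.

For $1\le r\le\lambda^{-1}$, let $\kappa(r)=\max_{q\in\mathcal Q_\varepsilon}q(r)$. If $\varepsilon=1$, then $\kappa=0$. Otherwise

$$\kappa(r)=(1-\varepsilon)\big[(1-t)r^k+tr^{k+1}\big],$$

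where the integer $k\ge1$ and $t\in[0,1)$ are determined by $(1-t)\lambda^{1-k}+t\lambda^{-k}=(K-\varepsilon)/(1-\varepsilon)$. Indeed, the points $(\lambda^{1-n},r^n)$ lie on a nondecreasing concave curve, so none is above the line through the $k$th and $(k+1)$st. Define

$$R_0=\sup\{r\in[1,\lambda^{-1}]:\kappa(r)<1\}>1 .$$

Given $1<r<R_0$, $\theta\in[0,\pi]$ and $y$, let $h$ be the bounded $2\pi$-periodic solution of

$$h(\varphi)=\cos\varphi+\max_{q\in\mathcal Q_y}\sum_{n\ge1}q_nr^nh(\varphi+n\theta).\tag{4}$$

The right side is a contraction in the supremum norm, with constant at most $\kappa(r)$. Hence $h$ exists, is unique and can be found by iteration. When $\varepsilon=1$, it is simply $\cos\varphi$. Put

$$H_{r,\theta,y}(\varphi)=\max_{p\in\mathcal P_y}\sum_{n\ge1}p_nr^nh(\varphi+n\theta),\qquad D(r)=\inf_{\theta,y}\ \sup_\varphi\,\big[\cos\varphi-H_{r,\theta,y}(\varphi)\big].\tag{5}$$

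The maxima are attained at extreme points. It is therefore enough to consider $q$ and $p-\beta z$ with at most two nonzero terms. Finally, let

$$R_*=\sup\{r\in(1,R_0):D(r)>0\},\qquad \rho_*=1/R_* .\tag{6}$$

We show in Section 3 that the set in (6) is nonempty and contains $(1,R_*)$. For $\rho_*<\gamma<1$ and $r=1/\gamma$, define

$$G=\frac1{1-r\lambda}\Big(1+\frac{rK}{1-\kappa(r)}\Big),\qquad M=G\Big(1+\frac{rK}{(1-\kappa(r))D(r)}\Big).\tag{7}$$

## 3. Kendall's theorem

The renewal sequence with increment law $b$ has generating function $1/(1-b(z))$. Its convergence rate is thus governed by the zeros of $1-b$. We locate these zeros for the laws that arise from (A1)–(A3).

### 3.1. The increment laws

Let $\mathcal T_y$ be the set of sequences $b$ generated by

$$b_n=p_n+\sum_{t=1}^{n-1}b_t\,q^{(t)}_{n-t}\qquad(n\ge1),\tag{8}$$

where $p\in\mathcal P_y$ and $q^{(1)},q^{(2)},\ldots\in\mathcal Q_y$. Put $\mathcal T=\bigcup_y\mathcal T_y$. Section 4 shows that $\mathcal T$ is exactly the set of possible laws of the regeneration time.

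**LEMMA 3.1.** *Each $b\in\mathcal T$ is the law of a positive integer random variable $T$, and $b(z)$ is holomorphic in $|z|<R_0$. Moreover:*

(i) *$b_1\ge\beta$, and $b_n\le\varepsilon\mathbf P(T\ge n)$ for all $n$.*

(ii) *If $0<u<a$ and $w=um/\varepsilon\le1/3$, then $\kappa(e^u)\le1-3\varepsilon/5$, $e^u<R_0$ and*
$$b(e^u)-1\le\frac{w}{1-3w/2}.$$

(iii) *$1/\varepsilon\le\mathbf ET\le m/\varepsilon$.*

(iv) *Each $\mathcal T_y$ is convex. Both $\mathcal T_y$ and $\mathcal T$ are compact for locally uniform convergence in $|z|<R_0$.*

PROOF. Summing (8) gives $\sum_{j\le n}b_j\le\varepsilon+(1-\varepsilon)\sum_{j<n}b_j$. Equivalently, $b_n\le\varepsilon(1-\sum_{j<n}b_j)$. Thus $b(1)\le1$. Now (8) gives $b(1)=\varepsilon+(1-\varepsilon)b(1)$, so $b(1)=1$. Since $b_1=p_1$, we have (i).

Multiply (8) by $r^n$ and take partial sums. For $1\le r<R_0$ this yields

$$b(r)\le\frac{p(r)}{1-\sup_tq^{(t)}(r)}\le\frac{K/\lambda}{1-\kappa(r)}.\tag{9}$$

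For (ii), put $\zeta=e^{um}-1$. Then

$$\zeta\le\varepsilon(e^w-1)\le\frac{\varepsilon w}{1-w/2}\le\frac{2\varepsilon}5.$$

If $p\in\mathcal P_y$ and $q\in\mathcal Q_y$, then $p+q$ is a probability sequence with $(p+q)(e^a)\le e^{am}$. Jensen's inequality gives $p(e^u)+q(e^u)\le1+\zeta$. Taking $y=\varepsilon$ shows that $\kappa(e^u)\le1-\varepsilon+\zeta$, and hence $e^u<R_0$. By (9),

$$b(e^u)-1\le\frac{\zeta}{p(e^u)-\zeta}\le\frac{\zeta}{\varepsilon-\zeta}\le\frac w{1-3w/2}.$$

Letting $u\to0$ gives the upper bound in (iii). Summing (i) gives the lower bound.

If $b',b''\in\mathcal T_y$, then $b=\alpha b'+(1-\alpha)b''$ satisfies (8) with

$$p=\alpha p'+(1-\alpha)p'',\qquad b_tq^{(t)}=\alpha b_t'q'^{(t)}+(1-\alpha)b_t''q''^{(t)}.$$

So $\mathcal T_y$ is convex. Compactness follows from (9) and a diagonal argument applied to $y,p,q^{(1)},q^{(2)},\ldots$. □

### 3.2. The exact radius

**THEOREM 3.1.** *For $1<r<R_0$,*

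$$\max\{D(r),0\}=\min\{|1-b(z)|:\ b\in\mathcal T,\ |z|=r\}.\tag{10}$$

*If $D(r)>0$ and $b\in\mathcal T$, then the only zero of $1-b$ in $|z|\le r$ is a simple zero at $1$.*

PROOF. Fix $y$, $\varphi$ and $z=re^{i\theta}$, and put $f_t=r^th(\varphi+t\theta)$. Let $b\in\mathcal T_y$. By (4),

$$f_t\ge\Re(e^{i\varphi}z^t)+\sum_nq_n^{(t)}f_{t+n}.$$

Multiply by $b_t$ and sum over $t$. All the series converge absolutely, and (8) gives

$$\sum_tb_tf_t\ge\Re\big(e^{i\varphi}b(z)\big)+\sum_n(b_n-p_n)f_n .$$

Hence $\Re(e^{i\varphi}b(z))\le\sum p_nf_n\le H_{r,\theta,y}(\varphi)$. Equality holds if $p$ is a maximizer in (5) and each $q^{(t)}$ is a maximizer in (4) at the angle $\varphi+t\theta$.

Thus $H_{r,\theta,y}$ is the support function of the compact convex set $\{b(z):b\in\mathcal T_y\}$. The distance from 1 to this set is the positive part of $\sup_\varphi[\cos\varphi-H_{r,\theta,y}(\varphi)]$. Take the infimum over $y$ and $\theta$, and use $b(\bar z)=\overline{b(z)}$ and the compactness of $\mathcal T$. This proves (10).

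Now suppose that $D(r)>0$ and $b\in\mathcal T_y$. The geometric law $b^0(z)=\varepsilon z/(1-(1-\varepsilon)z)$ lies in $\mathcal T_y$. By convexity and (10), none of the functions $1-\alpha b-(1-\alpha)b^0$, $0\le\alpha\le1$, vanishes on $|z|=r$. By the argument principle, they all have the same number of zeros inside that circle. For $1-b^0=(1-z)/(1-(1-\varepsilon)z)$ this number is one. □

It follows that $D>0$ on $(1,R_*)$, and that

$$b(z)\ne1\qquad\text{whenever } b\in\mathcal T,\ |z|<R_*,\ z\ne1.\tag{11}$$

On the other hand, for each $r\in(R_*,R_0)$, some $b\in\mathcal T$ takes the value 1 on $|z|=r$.

### 3.3. An explicit radius

For $b\in\mathcal T$, let

$$c(z)=\frac{1-b(z)}{1-z}=\sum_{n\ge0}\mathbf P(T>n)z^n.$$

Put

$$A_0=\frac1{\beta(1-\cos(2\pi/m))}=\frac1{2\beta\sin^2(\pi/m)},\qquad A=A_0+3m^2 .$$

The main estimate is on the unit circle.

**LEMMA 3.2.** *For $b\in\mathcal T$ and real $\theta$,*

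$$A\,|1-b(e^{i\theta})|+3\varepsilon m\,|c(e^{i\theta})|\ge1 .$$

PROOF. For $\theta=0$, use $c(1)=\mathbf ET\ge1/\varepsilon$. By symmetry we may now assume $0<\theta\le\pi$. Put

$$\eta=|1-b(e^{i\theta})|,\qquad v=\frac{m\theta}{2\pi}.$$

Then $\eta\le\theta|c(e^{i\theta})|$ and

$$\eta\ge\mathbf E(1-\cos\theta T)\ge2\beta\sin^2(\theta/2).\tag{12}$$

Write $\theta n=2\pi w(n)+\varphi(n)$, where $w(n)$ is an integer and $-\pi\le\varphi(n)<\pi$. Set $W=w(T)$ and $\Phi=\varphi(T)$. Since $1-b(e^{i\theta})=\mathbf E(1-\cos\Phi)-i\mathbf E\sin\Phi$, we have

$$|\mathbf E\sin\Phi|+t\,\mathbf E(1-\cos\Phi)\le\eta\sqrt{1+t^2}\qquad(t\ge0).\tag{13}$$

Markov's inequality and $\cot(\psi/2)\le2/\psi$ give

$$\mathbf P(|\Phi|\ge\psi)\le\frac\eta{1-\cos\psi}\le\eta\Big(\frac2{\psi^2}+\frac12\Big)\qquad(0<\psi\le\pi).\tag{14}$$

For the complementary event we use the hazard rate bound. Let $N_\psi$ be the number of integers $n\in[1,T]$ with $|\varphi(n)|<\psi$. By Lemma 3.1(i),

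$$\mathbf P(|\Phi|<\psi)\le\varepsilon\sum_{n\ge1:\,|\varphi(n)|<\psi}\mathbf P(T\ge n)=\varepsilon\,\mathbf EN_\psi .\tag{15}$$

We also need

$$|\varphi-\sin\varphi|\le\tfrac\pi2(1-\cos\varphi)\qquad(|\varphi|\le\pi).\tag{16}$$

To check this on $[0,\pi]$, note that the right side minus the left vanishes at both ends. Its derivative $(\frac\pi2-\tan\frac\varphi2)\sin\varphi$ changes sign once, from positive to negative.

*Case 1: $v\ge1$.* Here (12) gives $A_0\eta\ge1$.

*Case 2: $1/3\le v<1$.* By concavity, $\sin(\theta/2)\ge v\sin(\pi/m)$. So (12) gives $v^2\le A_0\eta$.

Take $\psi=\theta/2=\pi v/m$. Among the integers $n\ge1$ with $|\varphi(n)|<\psi$, each value of $w(n)$ occurs at most once, and the value 0 does not occur. Thus $N_\psi\le W=(\theta T-\Phi)/(2\pi)$. By (13) and (16), $|\mathbf E\Phi|\le2\eta$. Adding (14) and (15), and using $\varepsilon\mathbf ET\le m$, we find

$$1-v\le\eta\Big(\frac{2m^2}{\pi^2v^2}+\frac12+\frac1\pi\Big).$$

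Multiply by $1+v$. Since $(1+v)/v^2\le12$ and $m\ge2$,

$$1-v^2\le\eta\Big(\frac{24m^2}{\pi^2}+2\Big)\le3m^2\eta.$$

Together with $v^2\le A_0\eta$, this gives $A\eta\ge1$.

*Case 3: $v<1/3$.* Let $j=\lfloor1/(3v)\rfloor$, $\psi=j\theta$ and $x=m\psi/\pi=2jv$. Then $1/3<x\le2/3$ and $\psi\le\pi/3$.

Consider the integers counted by $N_\psi$. At most $j-1$ of them have $w(n)=0$, and at most $2j$ have any other given value of $w(n)$. At most $1+(\Phi+\psi)^+/\theta$ of them have $w(n)=W$. Therefore, if $W\ge1$,

$$\theta N_\psi\le2\psi W+\max(\Phi,-\psi)=\frac\psi\pi\,\theta T+\Psi(\Phi),\tag{17}$$

where $\Psi(\varphi)=\max(\varphi,-\psi)-\psi\varphi/\pi$. If $W=0$, then (17) still holds, because $\theta N_\psi\le\theta T=\Phi$.

We claim that on $[-\pi,\pi]$,

$$\Psi(\varphi)\le(1-\psi/\pi)\big[\sin\varphi+\cot(\psi/2)(1-\cos\varphi)\big].$$

For $\varphi\ge-\psi$, this follows from (16) and $\cot(\psi/2)\ge\sqrt3>\pi/2$. For $\varphi<-\psi$, we have $\Psi(\varphi)\le0$, while the bracket equals $(1-\cos\varphi)[\cot(\psi/2)-\cot(|\varphi|/2)]\ge0$.

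By the claim and (13),

$$\mathbf E\Psi(\Phi)\le\frac{(1-\psi/\pi)\,\eta}{\sin(\psi/2)}\le\frac{2\eta}\psi\le\frac{2\theta|c(e^{i\theta})|}{\psi}.$$

Combining this with (14), (15) and (17) gives

$$1-x\le m^2\Big(\frac2{\pi^2x^2}+\frac18\Big)\eta+\frac{2\varepsilon m}{\pi x}|c(e^{i\theta})| .$$

The functions $\big(\frac{2}{\pi^2x^2}+\frac18\big)/(1-x)$ and $2/(\pi x(1-x))$ are convex on $[1/3,2/3]$, and both are less than 3 at the endpoints. Dividing by $1-x$ completes the proof. □

**THEOREM 3.2.** *Let $\delta$ be given by* (2). *Then $e^\delta<R_0$ and*

$$D(e^s)\ge\frac{s(1-s/\delta)}{4\varepsilon m}\qquad(0<s<\delta).$$

*In particular, $R_*\ge e^\delta$.*

PROOF. Define $u$ by $1/u=1/a+3m/\varepsilon$. Then $\delta\le u/(3m^2)\le u/12$. Lemma 3.1(ii) gives $e^u<R_0$ and $c(e^u)\le2m/\varepsilon$ for all $b\in\mathcal T$.

Let $0<s<\delta$. Since $sm/\varepsilon\le1/(A+3/2)$, the same lemma gives

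$$A\,\big(b(e^s)-1\big)\le(A+3/2)\,sm/\varepsilon .$$

Next, $e^{sn}-1\le sne^{sn}\le se^{un}/(e(u-s))$ for $n\ge0$. Hence

$$3\varepsilon m\,\big(c(e^s)-c(1)\big)\le\frac{6m^2s}{e(u-s)}\le\frac52\,m^2s\Big(\frac1a+\frac{3m}\varepsilon\Big).$$

Because $m\ge2$, the right sides of these two displays add up to at most $s/\delta$.

Both $b$ and $c$ have nonnegative coefficients. So, in passing from $e^{i\theta}$ to $z=e^{s+i\theta}$, they change by at most $b(e^s)-1$ and $c(e^s)-c(1)$, respectively. Lemma 3.2 now gives

$$1-s/\delta\le A|1-b(z)|+3\varepsilon m|c(z)|\le\frac{As+3\varepsilon m}{s}\,|1-b(z)| .$$

Since $As\le\varepsilon m$, the result follows from (10). □

### 3.4. Nearly periodic laws

For $\varepsilon=1$, the laws used below are the two-point examples of [1], Section 3.1.

**LEMMA 3.3.** *Suppose that $\beta<1$ and that the integer $k\ge2$ satisfies $\beta+(1-\beta)\lambda^{1-k}\le K$. Put*

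$$\xi=\beta\varepsilon(1+\beta-\beta\varepsilon)\,\frac{1-\cos(2\pi/k)}k .$$

(i) *If $s>0$, $\beta e^s<1$ and $s(1-\beta e^s)^2\ge\xi e^s$, then $\Delta\le s$.*

(ii) *In all cases, $\Delta\le\log(k/(1-\beta))$.*

PROOF. In (8) take $p=\beta z+(\varepsilon-\beta)z^k$ and $y=\lambda p(\lambda^{-1})$. Take $q^{(1)}=(1-\varepsilon)z^{k-1}$, and $q^{(t)}=(1-\varepsilon)z^k$ for $t\ge2$. This shows that

$$b(z)=\beta z+\frac{(1-\beta)\varepsilon z^k}{1-(1-\varepsilon)z^k}$$

belongs to $\mathcal T$. Let $d_0=1-\varepsilon\beta$, $d_1=(1-\varepsilon)\beta$ and

$$\Gamma(z)=1-\varepsilon+\frac{\varepsilon(1-\beta)}{1-\beta z}=\frac{d_0-d_1z}{1-\beta z}.$$

If $z^k\Gamma(z)=1$ and $|z|<R_0$, then $b(z)=1$. By (11), every solution $z\ne1$ of $z^k\Gamma(z)=1$ therefore has $|z|\ge R_*$.

(i) Let $z=e^{t+i\theta}$, with $0\le t\le s$ and $\pi/k\le\theta\le2\pi/k$. Then $\Re\Gamma(z)>0$ and $\Im\Gamma(z)\ge0$. So the function

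$$F(t,\theta)=k(t+i\theta)+\log\Gamma(z)-2\pi i$$

is continuous, with $\Im F<0$ when $\theta=\pi/k$ and $\Im F\ge0$ when $\theta=2\pi/k$. Since $\Gamma$ is a probability generating function, $\Re F\le0$ when $t=0$.

Now let $t=s$ and $r=e^s$. We have $d_0-d_1r\ge1-\beta r>0$ and $\beta-d_0d_1=\beta\varepsilon(1+\beta-\beta\varepsilon)$. Therefore

$$|\Gamma(z)|^{-2}=\frac{(1-\beta r)^2+2\beta r(1-\cos\theta)}{(d_0-d_1r)^2+2d_0d_1r(1-\cos\theta)}\le1+\frac{2k\xi r}{(1-\beta r)^2}\le e^{2ks}.$$

Thus $\Re F\ge0$ when $t=s$. Each component of $F$ has opposite weak signs on one pair of opposite sides of the rectangle. By the Poincaré–Miranda theorem, $F$ has a zero, and (i) follows.

(ii) With $w=1/z$, the equation becomes $w^{k+1}-\beta w^k-d_0w+d_1=0$. One root is 1, and the other $k$ roots sum to $\beta-1$. So some root has real part at most $-(1-\beta)/k$. Its reciprocal is a solution $z\ne1$ with $|z|\le k/(1-\beta)$. □

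## 4. Proof of Theorem 1.1

Theorem 3.2 shows that $\rho_*<1$.

### 4.1. The convergence bound

Assume (A1)–(A3). Following the splitting construction in [8], define the nonnegative kernel $Q$ and the sequence $b$ by

$$Q=P-\varepsilon\mathbb 1_C\otimes\nu,\qquad b_n=\varepsilon\,\nu Q^{n-1}\mathbb 1_C .$$

Thus $b$ is the law of the time between regenerations.

**PROPOSITION 4.1.** *The sequence $b$ belongs to $\mathcal T$. For $1<r<R_0$, with $G$ as in* (7),

$$\sum_{n\ge0}r^nQ^n\mathbb 1_C\le\frac V{1-\kappa(r)},\qquad\sum_{n\ge0}r^nQ^nV\le GV .\tag{18}$$

PROOF. Let $\sigma=\inf\{n\ge0:X_n\in C\}$ and $e_n(x)=\mathbf P^x(\sigma=n)$. By (A2), $\lambda^{-(n\wedge\sigma)}V(X_{n\wedge\sigma})$ is a supermartingale. Hence $\sigma<\infty$ almost surely and $\sum\lambda^{-n}e_n\le V$.

Put $p_n=\varepsilon\nu(e_{n-1})$ and, for $x\in C$, $q_n(x)=Qe_{n-1}(x)$. These sequences have masses $\varepsilon$ and $1-\varepsilon$. Also $p_1\ge\beta$ by (A3), and

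$$\sum_n\lambda^{1-n}\big(p_n+q_n(x)\big)\le PV(x)\le K\qquad(x\in C).$$

So $y=\lambda p(\lambda^{-1})$ lies in $[\varepsilon,K-1+\varepsilon]$, $p\in\mathcal P_y$, and $q(x)\in\mathcal Q_y$ for every $x\in C$.

Decomposing at the last visit to $C$ before time $n$ gives

$$Q^n\mathbb 1_C=e_n+\sum_{t=0}^{n-1}Q^t(\mathbb 1_C\,q_{n-t}).\tag{19}$$

Integrating against $\varepsilon\nu$ yields (8), with

$$q^{(t)}_n=b_t^{-1}\int_Cq_n(x)\,(\varepsilon\nu Q^{t-1})(dx).$$

This sequence is an average of elements of $\mathcal Q_y$, so it lies in $\mathcal Q_y$. When $b_t=0$, any element of $\mathcal Q_y$ will do. Thus $b\in\mathcal T_y$.

By (19), the finite sums $Z_N=\sum_{n\le N}r^nQ^n\mathbb 1_C$ satisfy $Z_N\le V+\kappa(r)Z_N$. This gives the first bound in (18). Iterating $QV\le\lambda V+K\mathbb 1_C$ gives

$$Q^nV\le\lambda^nV+K\sum_{t<n}\lambda^{n-1-t}Q^t\mathbb 1_C .$$

Multiplying by $r^n$ and summing gives the second bound. □

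PROOF OF THEOREM 1.1(i). We work on the Banach space of complex measurable functions with finite norm $\|g\|_V=\sup|g|/V$. By (18), the operator $U(z)=\sum z^nQ^n=(I-zQ)^{-1}$ is holomorphic in $|z|<R_0$. Also $b(z)=\varepsilon z\,\nu U(z)\mathbb 1_C$. Multiplying by $I-zP$ verifies that, for small $|z|$,

$$\sum_{n\ge0}z^nP^n=U(z)+\frac{\varepsilon z}{1-b(z)}\,U(z)\mathbb 1_C\otimes\nu U(z).\tag{20}$$

Let $r=1/\gamma\in(1,R_*)$. By Theorem 3.1, the right side of (20) is holomorphic on $|z|\le r$, apart from a simple pole at 1. Since $(I-Q)1=\varepsilon\mathbb 1_C$, we have $\varepsilon U(1)\mathbb 1_C=1$. The residue at 1 is therefore $-1\otimes\pi$, where $\pi=\nu U(1)/b'(1)$ is a positive measure with $\pi(V)<\infty$.

On $|z|=r$, the norm of the right side of (20) is at most

$$G+\frac{r\,\varepsilon\nu(V)\,G}{(1-\kappa(r))D(r)}\le M,$$

by (10), (18) and $\varepsilon\nu(V)\le K$. Multiply by $z^{-n-1}$ and integrate around this circle. The residue theorem gives $\|P^n-1\otimes\pi\|\le Mr^{-n}$, which is (1). This convergence also shows that $\pi$ has mass one and is the unique stationary distribution. □

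### 4.2. Optimality

PROOF OF THEOREM 1.1(ii). We may assume $0<\gamma<\rho_*$.

*Case 1: $R_*<R_0$.* Choose $r$ with $R_*<r<\min(R_0,1/\gamma)$. By Theorem 3.1, there are $b\in\mathcal T$ and $z_0$ with $|z_0|=r$ and $b(z_0)=1$. Let $p$ and $q^{(t)}$ generate $b$ through (8). Take

$$S=\{(t,j):t\ge1,\ j\ge0\},\qquad C=\{(t,0):t\ge1\},\qquad V(t,j)=\lambda^{-j}.$$

From $(t,j)$ with $j\ge1$, the chain moves to $(t,j-1)$. From $(t,0)$ it moves to $(n,n-1)$ with probability $p_n$, and to $(t+n,n-1)$ with probability $q_n^{(t)}$. Conditions (A1)–(A3) hold with $\nu\{(n,n-1)\}=p_n/\varepsilon$.

The measure $\nu Q^{n-1}$ is carried by the states with $t-j=n$. Hence $\varepsilon\nu Q^{n-1}\mathbb 1_C$ satisfies (8), and so it equals $b_n$. By (20),

$$\sum_{n\ge0}z^n\big(P^n(x,C)-\pi(C)\big)=\frac{U(z)\mathbb 1_C(x)}{1-b(z)}-\frac{\pi(C)}{1-z}.$$

Since $U(z_0)$ is invertible, $U(z_0)\mathbb 1_C(x)\ne0$ for some $x$. For this $x$, the right side has a pole at $z_0$. Therefore $\limsup|P^n(x,C)-\pi(C)|^{1/n}\ge1/r>\gamma$.

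The two remaining cases use absorbing chains adapted from the proof of Theorem 5 in [9].

*Case 2: $R_*=R_0=\lambda^{-1}$.* Let $S=\{0,1\}$, with 0 absorbing and $P(1,1)=\lambda'\in(\gamma,\lambda)$. The conditions hold with $C=\{0\}$, $\nu$ the point mass at 0, $V(0)=1$ and $V(1)=1/(\lambda-\lambda')$. The convergence rate from state 1 is $\lambda'$.

*Case 3: $R_*=R_0<\lambda^{-1}$.* Here $\kappa(R_0)=1$. So $q(R_0)=1$ for some $q\in\mathcal Q_\varepsilon$ supported on a set $\{k,k+1\}$. Let $S=\{o,0,1,\ldots,k\}$, with $o$ absorbing, and put

$$P(0,o)=\varepsilon,\qquad P(0,n-1)=q_n,\qquad P(j,j-1)=1\quad(j\ge1).$$

The conditions hold with $C=\{o,0\}$, $\nu$ the point mass at $o$, $V(o)=1$ and $V(j)=\lambda^{-j}$. The bounded function given by $f(o)=0$ and $f(j)=R_0^{\,j}$ satisfies $Pf=f/R_0$ and $\pi(f)=0$. So the convergence rate from state 0 is at least $1/R_0>\gamma$. □

**REMARK 4.1.** Theorem 1.1 implies that

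$$\Delta(\lambda,K,\beta,\varepsilon)\le\Delta(\lambda,K,\alpha,1)\qquad(\beta\le\alpha\le1).\tag{21}$$

Indeed, a probability measure giving mass at least $\alpha$ to $C$ dominates a measure of total mass $\varepsilon$ giving mass at least $\beta$ to $C$. Hence every chain admissible for the right side is admissible for the left.

## 5. Proof of Theorems 1.2 and 1.3

PROOF OF THEOREM 1.2. Theorem 3.2 gives $\Delta\ge\delta$. Let $r=e^s$ with $0<s<\delta$. Then $r\le6/5$, so $r/(1-\kappa(r))\le2/\varepsilon$ by Lemma 3.1(ii). Also $s\le a/12$, so $1-r\lambda\ge\frac{11}{12}(1-\lambda)$ by concavity. By Theorem 3.2, the constant $M$ in (7) is at most

$$\frac{36K}{11\varepsilon(1-\lambda)}\Big(1+\frac{8mK}{s(1-s/\delta)}\Big)\le\frac{30\,mK^2}{\varepsilon(1-\lambda)s(1-s/\delta)}.\qquad\square$$

PROOF OF THEOREM 1.3(i). Since $\sin(\pi/m)\ge2/m$, the first term of (2) is at most $m^3/(8\beta\varepsilon)$. This gives the lower bound on $\delta$. It remains to prove two upper bounds on $\Delta$. The assumption $K\ge1/\lambda$ means that $K=e^{a(m-1)}$.

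First apply Lemma 3.3 with $k=\lfloor m\rfloor\ge m/2$. Then $\xi\le3\pi^2\beta\varepsilon/k^3$. If $\xi\le1/60$, then $s=24\xi$ satisfies $e^s\le3/2$ and $1-\beta e^s\ge1/4$, so $\Delta\le24\xi$. If $\xi>1/60$, then $k\le9$, and part (ii) of the lemma gives $\Delta\le\log18<180\xi$. In both cases,

$$\Delta\le180\xi\le4320\pi^2\beta\varepsilon/m^3 .\tag{22}$$

Next we bound $\Delta$ by a multiple of $a/m^2$. If $am\ge1$, this follows from (22). If $m<17$, it follows from $\Delta\le a$. Otherwise, put

$$k=\lfloor1/a\rfloor+1,\qquad\omega=a(m-1)/2<1/2,\qquad\alpha=1-\omega\ge\beta .$$

Then $\alpha+(1-\alpha)\lambda^{1-k}\le1+(e-1)\omega\le K$ and $k\omega\ge(m-1)/2\ge8$.

Apply Lemma 3.3 with $(\alpha,1)$ in place of $(\beta,\varepsilon)$, so that $\xi\le2\pi^2/k^3$. Take $s=100/(k^3\omega^2)$, which is at most $\omega/4$. Then $e^s\le1+\omega/2\le5/4$ and $1-\alpha e^s\ge\omega/2$. Hence

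$$s(1-\alpha e^s)^2\ge25/k^3\ge\xi e^s.$$

By the lemma and (21), $\Delta\le s\le400a/(m-1)^2$. □

PROOF OF THEOREM 1.3(ii). The first term of (2) is at least $m^3/(2\pi^2\beta\varepsilon)$. The ratios of the other two terms to it are therefore $O(\beta)$ and $O(\beta\varepsilon/(am))$. Since $am=\log(K/\lambda)$, we obtain $\delta\sim\beta\varepsilon(1-\cos(2\pi/m))/m$.

Now take $k=\lfloor m\rfloor$ in Lemma 3.3. Since $1\le\sin(\pi/k)/\sin(\pi/m)\le m/k\to1$, we have $\xi\sim\delta\to0$. For any fixed $B>1$, the choice $s=B\xi$ eventually satisfies the hypothesis of part (i) of the lemma. Thus $\limsup\Delta/\delta\le1$, while $\Delta\ge\delta$ always. □

PROOF OF THEOREM 1.3(iii). Write $x_\alpha=\log((K-\alpha)/(1-\alpha))$. The function minimized in (3) tends to infinity as $\alpha\to1$, so the minimum exists. Call it $\Lambda$. It suffices to show that $\Delta/a^3\to\Lambda$.

*Upper bound.* Fix $\alpha\in[\beta,1)$ and $B>1$. Apply Lemma 3.3 with $(\alpha,1)$ in place of $(\beta,\varepsilon)$ and with $k=1+\lfloor x_\alpha/a\rfloor$. Then $\xi\sim2\pi^2\alpha a^3/x_\alpha^3$, and $s=B\xi/(1-\alpha)^2$ is admissible for small $a$. By (21), $\limsup\Delta/a^3\le\Lambda$.

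*Lower bound.* By the upper bound, $R_*<R_0=e^a$ for small $a$. Theorem 3.1 then provides $b\in\mathcal T$ and $z=re^{i\theta}$ with

$$b(z)=1,\qquad0<\theta\le\pi,\qquad s:=\log r=\Delta+a^4=O(a^3).$$

Since $\varepsilon=1$, we have $\mathbf Ee^{aT}\le K/\lambda$. Hence $\mathbf E(T^jr^T)=O(a^{-j})$ for each fixed $j$.

The real part of the equation $b(z)=1$ reads

$$\mathbf E\big[r^T(1-\cos\theta T)\big]=b(r)-1=O(a^2).\tag{23}$$

As $b_1\ge\beta$, this forces $\theta=O(a)$. The imaginary part gives

$$0=\mathbf E(r^T\sin\theta T)\ge\theta-\theta^3\,\mathbf E(T^3r^T)/6,$$

so $1/\theta=O(a^{-3/2})$.

Put $\chi=\mathbf P(\theta T>\pi)$. If $\varphi\ge0$ and $\theta+2\varphi\le\pi$, then

$$b(r)-\cos\varphi=\mathbf E\big[r^T(1-\cos(\theta T+\varphi))\big]\ge(1-\chi)\big(1-\cos(\theta+\varphi)\big).$$

Consequently, whenever $\varphi\to0$ as $a\to0$,

$$b(r)-1\ge(1+o(1))\big(\theta\varphi+\theta^2/2\big)-\chi\,(\theta+\varphi)^2/2 .\tag{24}$$

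Suppose that $\theta/a\to0$ along some sequence. Then $\chi\le(K/\lambda)e^{-\pi a/\theta}=o(\theta^2/a^2)$. Take $\varphi=Ba^2/\theta=O(a^{1/2})$ in (24). This gives $\liminf(b(r)-1)/a^2\ge B$ for every $B$, contradicting (23).

Hence every sequence $a\to0$ has a subsequence along which

$$\theta/a\to2\pi/x\ \text{ with } x\in(0,\infty),\qquad s/a^3\to L<\infty,\qquad aT\Rightarrow Y .$$

Here $\mathbf Ee^Y\le K$. By (23), $Y$ takes values in $\{0,x,2x,\ldots\}$. Let $\alpha=\mathbf P(Y=0)$. Then $\alpha\ge\beta$ and $\chi\to1-\alpha$. By uniform integrability, $(b(r)-1)/a^2\to L\,\mathbf EY$.

Taking $\varphi=(B-1)\theta$ in (24) gives

$$L\,\mathbf EY\ge\frac{2\pi^2}{x^2}\big[2B-1-(1-\alpha)B^2\big]\qquad\text{for all }B\ge1 .$$

So $\alpha<1$. The choice $B=1/(1-\alpha)$ yields $L\,\mathbf EY\ge2\pi^2\alpha/((1-\alpha)x^2)$. By Jensen's inequality, $x\le\mathbf E(Y\mid Y>0)\le x_\alpha$, and hence also $\mathbf EY\le(1-\alpha)x_\alpha$. Therefore

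$$L\ge\frac{2\pi^2\alpha}{(1-\alpha)^2x_\alpha^3}\ge\Lambda.\qquad\square$$

**REMARK 5.1.** If $K\ge2$, the minimum in (3) is attained at $\alpha=\beta$. Indeed, the derivative of the function being minimized has the sign of $1+1/\alpha-3(1-e^{-x_\alpha})/x_\alpha$. This is positive for $\alpha\le1/2$. It is also positive for $\alpha>1/2$, because then $x_\alpha\ge\log3$.

## 6. Relationship to existing results

By Theorem 1.1(ii), any rate that is valid under (A1)–(A3) and depends only on the four constants is at least $\rho_*$. This covers the general bounds in [1, 2, 7]. We now indicate the size of the difference.

### 6.1. Atomic case

For fixed $\beta$ and $K$, formula (10) of [1] gives

$$1-\rho\sim\frac{e^2\beta}{8(K-1)}(1-\lambda)^3.$$

Baxendale used the laws $\beta z+(1-\beta)z^k$ to show that the exponent 3 cannot be improved, and he observed that his constant is not optimal. See also [5], Section 1.6. Theorem 1.3(iii) gives the optimal constant and shows that these two-point laws are asymptotically extremal. For large $K$, the constant decays like $(\log K)^{-3}$ rather than $K^{-1}$.

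### 6.2. Nonatomic case

Let $K\ge1/\lambda$ and $\varepsilon<1$. In the notation of [1], Section 2, we have $\alpha_1\ge m$, so $\log R\le|\log(1-\varepsilon)|/m$. By convexity, $(L(R)-1)/(R-1)\ge(1-\varepsilon)m/\varepsilon$. Equation (4) of [1] then shows that the rate $\rho$ obtained there satisfies

$$1-\rho\le\frac{e^2\beta\varepsilon\,(\log(1-\varepsilon))^2}{8(1-\varepsilon)m^3}.\tag{25}$$

For small $\varepsilon$, the right side is of order $\beta\varepsilon^3/m^3$.

The criterion in [2], Theorem 2.8, is subject to a similar loss. For $\beta\le1/2$, it requires $c(r)-c(1)=O(\beta/c(1))$. Since $c(1)\ge1/\varepsilon$ and $c(r)-c(1)\ge(r-1)c(1)(c(1)-1)/2$, it can only give $r-1=O(\beta\varepsilon^3)$ as $\varepsilon\to0$.

The reason is that moment bounds alone allow $T$ to be nearly periodic with period of order $m/\varepsilon$. Lemma 3.2 uses the hazard rate bound to control all periods longer than $m$.

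### 6.3. Other results

For an individual kernel, Hervé and Ledoux [4] describe the spectral values outside a certain disc through the equation $b(z)=1$. They also obtain the multiplicative constant from a resolvent estimate. Section 4.1 follows the same route, which is an operator form of the first-entrance–last-exit decomposition in [1, 7]. Our contribution is to solve the extremal problem over all admissible kernels.

The radius $R_0$ refines the regeneration time estimate of Roberts and Tweedie [10] by using the fact that return times are integers. The lower bounds of [9] are of the type in Cases 2 and 3 of Section 4.2, and they do not involve $\beta$.

## 7. Numerical examples

Take $\lambda=e^{-0.1}$ and $K=e^{0.9}$, so that $m=10$. Table 1 lists values of the exponent $\log\rho^{-1}$, for which larger is better. The third column comes from (25), the fourth from (2), and the last from Lemma 3.3(i) with $k=10$.

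TABLE 1

| $\varepsilon$ | $\beta$ | [1], Theorem 1.1 | Theorem 1.2 ($\delta$) | Upper bound on $\Delta$ |
|---|---|---|---|---|
| $10^{-2}$ | $10^{-2}$ | $<10^{-11}$ | $6.1\times10^{-7}$ | $1.97\times10^{-6}$ |
| $10^{-3}$ | $10^{-3}$ | $<10^{-15}$ | $1.57\times10^{-8}$ | $1.92\times10^{-8}$ |
| $10^{-2}$ | $10^{-4}$ | $<10^{-13}$ | $1.87\times10^{-8}$ | $1.92\times10^{-8}$ |

For an atomic example, take $K=2$ and $\beta=1/2$, and let $\lambda\to1$. The coefficient of $(1-\lambda)^3$ given by [1] is $e^2/16\approx0.46$. By Theorem 1.3(iii) and Remark 5.1, the optimal coefficient is $4\pi^2/(\log3)^3\approx29.8$.
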